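\documentclass[letterpaper,12pt]{article}
\usepackage{natbib} \bibpunct{(}{)}{;}{a}{}{,}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Mall}{\calM_{\mathrm{all}}}
\newcommand{\Mbin}{\calM_{01}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\SBM}{\operatorname{SBM}}
\newcommand{\lhat}{\widehat{\lambda}}

\begin{document}

\title{Hierarchical Structure in Stochastic Blockmodels Is Testable from a Near-Optimal Number of Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

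\begin{abstract}
Hierarchical blockmodels describe a large network by a tree of communities, with a small motif at each node of the tree.
Likelihood ratio tests for this structure take the tree as given, and most methods for estimating the tree assume assortativity.
In this work, we show that a small random subnetwork reveals whether any hierarchy fits.
If a model is $\epsilon$-far, in mean absolute or mean squared error, from every hierarchy with branching at most $q$, then a sample of $O(q\epsilon^{-1}\log^5(q/\epsilon))$ vertices retains this distance up to one logarithmic factor.
The bound holds for every library of motifs, does not depend on the depth or the number of blocks, and is sharp in both $q$ and $\epsilon$ up to logarithms.
It yields tests that tolerate perturbations and need neither the tree, the motifs, nor the matching between their copies.
For a single unlabeled network with at most $\sqrt n$ blocks and fixed $q$, the resulting test for hierarchy attains the minimax rate up to logarithms.
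The simplest special case shows that cographs are testable from $\widetilde O(1/\epsilon)$ vertices, and lowers the exponent in the removal lemma of Alon and Fox from $16$ to $4+o(1)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Networks in neuroscience, ecology and the social sciences are often described as communities nested within communities \citep{CMN08,Lyz17}.
Such a description is economical, since a few parameters govern all connections between two large groups, and the same patterns may recur in many places.
It is also a strong hypothesis, and one would like to check it before relying on it.

As an example, consider a connectome.
Anatomy suggests one hierarchy, with hemispheres above regions.
\citet{ALL25} introduced the repeated motif hierarchical stochastic blockmodel (RMHSBM) and developed tests for a proposal of this kind.
Their work exposes three obstacles to going further.
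First, the tree and the placement of motifs are assumed known, which avoids an intractable search over all structures.
Second, real networks satisfy such models only approximately, and the likelihood ratio test rejects under very small perturbations.
Third, their brain networks violate the assortativity conditions on which most tree estimation methods rest.
A rejection of the anatomical tree therefore leaves the main question open: \emph{is the network close to any hierarchy at all?}

We determine, up to logarithmic factors, how many vertices must be examined before a failure of hierarchy becomes visible.
The answer is $q/\epsilon$, where $q$ bounds the branching of the tree and $\epsilon$ is the distance to the nearest hierarchy.
The tree may have any depth, the blocks may be arbitrarily many and arbitrarily small, and no order is imposed on the connection probabilities.

\subsection{Hierarchical structure and its estimation}

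\citet{CMN08} attach an arbitrary connection probability to each node of a binary tree and fit the model by Markov chain Monte Carlo.
Later methods with guarantees, such as those of \citet{Lyz17}, \citet{Li22} and \citet{FR23}, recover the tree under assortativity or related structural conditions, assuming that the model is correct.
Fitting an assortative hierarchy to an arbitrary matrix is the problem of fitting an ultrametric, for which good approximation algorithms are known \citep{AC11,CDKPT21}.

Without assortativity, the relevant combinatorial notion is the modular decomposition of \citet{Gal67}.
Binary hierarchies are the symbolic ultrametrics of \citet{BD98}, and binary hierarchies with values in $\{0,1\}$ are the cographs.
Even for cographs, finding the best fit is NP-hard \citep{LWGC12}.

\subsection{Testing from random subnetworks}

Deciding a property of a graph from a random induced subgraph is the subject of property testing \citep{GGR98}; see \citet{GS25} for a survey.
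The work closest to ours is that of \citet{AF15}.
By splitting a graph recursively along approximate cuts, they showed that an $N$-vertex graph that is $\epsilon$-far from every cograph has at least $(\epsilon/100)^{16}N^4$ induced four-vertex paths.
Cographs are therefore testable from polynomially many vertices.
A test that also accepts inputs close to the null is called tolerant \citep{PRR06}, and general conversions to tolerant tests incur a polynomial loss \citep{CS26}.

Sample sizes that are nearly linear in $1/\epsilon$ are known for hereditary partition properties, which are defined by one fixed template \citep{Soh12,BS24}.
\citet{Seth25} gives a near-optimal tolerant test for large independent sets.
These results do not apply to hierarchies, which have no fixed template and no bound on the number of blocks.
To our knowledge, a nearly linear bound was not known even for cographs and without tolerance.

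Our proof uses several existing ideas.
We recurse along sparse cuts, as do \citet{AF15} and \citet{Das16}, and we replace a group by a random member, as in the pivoting method of \citet{ACN08}.
To extend a cut from a sample to the population, we filter candidate vertices in two stages, in the spirit of the clique test of \citet{GGR98} and of the container arguments cited above.
We control the extension by random sparsification \citep{SFBL98} and sample compression \citep{LW86}.
The main new step is to control the errors of all these cuts together, over a tree of unbounded depth.

\section{Background and Setup}\label{sec:setup}

Throughout, $q\ge2$ is an integer and $p\in\{1,2\}$.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Stochastic Blockmodels and Kernels}

A \emph{kernel} is a symmetric measurable function $W:[0,1]^2\to[0,1]$.
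It is a \emph{step kernel} if there is a finite measurable partition of $[0,1]$ into \emph{blocks} such that $W$ is constant on each product of two blocks.
An \emph{array} on a finite set $V$ is a symmetric function $Y(x,y)\in[0,1]$ of distinct $x,y\in V$.
Sums over pairs are over ordered pairs.

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$.
The \emph{sample} of size $m$ from $W$ is the array $\Theta_m(i,j)=W(\xi_i,\xi_j)$ on $[m]$.
Suppose that $W$ has block matrix $B\in[0,1]^{K\times K}$ and block proportions $\pi$.
A graph $A\sim\SBM(n,K,\rho B,\pi)$ is then obtained by including each edge $ij$ independently with probability $\rho\,\Theta_n(i,j)$.

\subsection{Hierarchies over a Library of Motifs}

\begin{defn}[Hierarchical array]
A \emph{motif} is a symmetric matrix in $[0,1]^{q\times q}$.
A \emph{library} $\calM$ is a nonempty closed set of motifs, and $\calV$ denotes the set of all their entries.
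An array $H$ on $V$ belongs to $\calH(\calM)$ if there is a rooted tree with leaf set $V$ such that
\begin{itemize}
\item[i.] each internal node $v$ has between $2$ and $q$ children, a motif $B_v\in\calM$, and a map $\tau_v$ from its children to $[q]$;
\item[ii.] $H(x,y)=B_v[\tau_v(a),\tau_v(a')]$, where $v$ is the lowest common ancestor of $x$ and $y$, and $a,a'$ are the children of $v$ above $x$ and $y$.
\end{itemize}
A step kernel is \emph{$\calM$-hierarchical} if its values between distinct blocks form an array in $\calH(\calM)$ and its values within blocks lie in $\calV$.
\end{defn}

Three facts follow directly from the definition.
The class $\calH(\calM)$ is closed under restriction to a subset of $V$.
It is closed under substitution of a tree for a leaf.
A node with two children can carry any value in $\calV$.
In particular, a hierarchical kernel evaluated at any finite list of points gives an array in $\calH(\calM)$.

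\begin{rem}
\emph{For the library $\Mall$ of all motifs, the hierarchical kernels are the hierarchical SBMs of \citet{ALL25} with any number of levels and at most $q$ parts in each subdivision.
For $q=2$ this is the model of \citet{CMN08}.
A small library forces motifs to repeat, and an RMHSBM is hierarchical over the library formed by its distinct connectivity matrices.
The library $\Mbin$ of all $\{0,1\}$-valued motifs gives the graphs of modular width at most $q$, which for $q=2$ are the cographs.}
\end{rem}

We measure lack of fit, for a kernel $W$ and for an array $Y$, by
\[
d_\calM(W)=\inf_{H\ \calM\text{-hierarchical}}\iint|W-H|^p,
\qquad
\opt_\calM(Y)=\min_{H\in\calH(\calM)}\sum_{x\ne y}|Y(x,y)-H(x,y)|^p .
\]
We write $Z_m=\opt_\calM(\Theta_m)$.

\section{Main Results}\label{sec:results}

Restricting a hierarchical kernel to the sample shows that $\E Z_m/m^2\le d_\calM(W)$.
The difficulty is the reverse inequality.
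A hierarchy fitted to the sample may use $m$ leaves and order $qm$ parameters, and it gives no rule for placing the remaining vertices.
Our main result, proven in Appendices~\ref{app:split}--\ref{app:main}, shows that this freedom cannot hide a lack of fit.

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ with the following property.
Let $W$ be any kernel and $\calM$ any library, and let $m\ge2$ and $t\ge1$.
If
\[
d_\calM(W)\ge \frac{C_0\,q\,t\log^5m}{m},
\qquad\text{then}\qquad
\bbP\left(\frac{Z_m}{m^2}\ge\frac{d_\calM(W)}{C_0\log m}\right)\ge1-e^{-t}.
\]
\end{thm}

The proof builds a hierarchy for $W$ from the top down.
At each step, a fresh sample suggests a set of vertices that look alike from outside.
We extend this set to the population and contract it to a random representative.
The contraction does not increase the expected lack of fit of later samples, apart from a negligible term.
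The sampling errors are paid for by an entropy that is conserved at every step.

The threshold $q/m$ cannot be lowered, as we show in Appendix~\ref{app:lower}.

\begin{prop}\label{prop:lower}
For every $q\ge2$ and $\epsilon\in(0,1/2]$ there is a $\{0,1\}$-valued step kernel $W$ such that, for both $\calM=\Mall$ and $\calM=\Mbin$, we have $d_\calM(W)\ge c\epsilon$ and $\bbP(Z_m=0)\ge3/4$ for all $m\le cq/\epsilon$.
\end{prop}

\subsection{Tolerant Testing}

Following \citet{ALL25}, we use a null hypothesis that allows small departures from the model.
For $\epsilon>0$, put $\gamma=\epsilon/(C_0\log m)$ and consider
\begin{equation}\label{eq:hyp}
H_0:\ d_\calM(W)\le\gamma/50
\qquad\text{against}\qquad
H_1:\ d_\calM(W)\ge\epsilon .
\end{equation}
We do not assume that $\Theta_m$ is observed.
It suffices to have an array $Y$ for which
\begin{equation}\label{eq:noise}
\frac1{m^2}\sum_{i\neq j}|Y(i,j)-\Theta_m(i,j)|^p\le\gamma/50
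\end{equation}
holds with probability at least $1-\delta$.
To test for repeated motifs without specifying them, let $d_J$ and $\opt_J$ be the infima of $d_\calM$ and $\opt_\calM$ over all libraries with at most $J$ motifs.

\begin{thm}\label{thm:test}
Let $m\ge 2$ and $t\ge1$.
\begin{itemize}
\item[i.] Suppose that $\epsilon\ge Cqt\log^5m/m$.
The test that rejects when $\opt_\calM(Y)>\gamma m^2/4$ has error probability at most $e^{-t}+\delta$ under each hypothesis in \eqref{eq:hyp}.
\item[ii.] Suppose that $\epsilon\ge Cq(t+Jq^2\log m)\log^5m/m$.
The same holds with $d_J$ and $\opt_J$ in place of $d_\calM$ and $\opt_\calM$.
\end{itemize}
\end{thm}

\noindent A proof is given in Appendix~\ref{app:test}.
In part ii, the tree, the motifs and the matching between their copies are all unknown.

\subsection{Computing the Test Statistic}

The construction behind Theorem~\ref{thm:main} can also be run as an algorithm.
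The following is proven in Appendix~\ref{app:alg}.

\begin{thm}\label{thm:alg}
Let $\calM$ be $\Mall$, $\Mbin$ or an explicitly listed finite library.
Given a rational array $Y$ on $m\ge2$ points and $t\ge1$, a randomized algorithm returns $\widehat H\in\calH(\calM)$, together with its tree, such that with probability at least $1-e^{-t}$,
\[
\sum_{x\ne y}|Y(x,y)-\widehat H(x,y)|^p\le C(\log m)^{3/2}\opt_\calM(Y).
\]
Its running time is $q^{O(q)}$ times a polynomial in $t$ and the input size.
\end{thm}

The error of $\widehat H$ may replace $\opt_\calM(Y)$ in part i of Theorem~\ref{thm:test}.
The tolerances in \eqref{eq:hyp} and \eqref{eq:noise} must then be divided by $C(\log m)^{3/2}$, and the error probability grows by $e^{-t}$.
The required sample size keeps the same order.

\section{Applications}\label{sec:apps}

The results of this section are proven in Appendix~\ref{app:apps}.

\subsection{Testing and Fitting a Single Unlabeled Network}

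Suppose that we observe one graph, without block labels.
We take $p=2$ and treat $\rho$ and the bound $K$ on the number of blocks as known.

\begin{cor}\label{cor:sbm}
Let $A\sim\SBM(n,K,\rho B,\pi)$ with $2\le K\le n$ and with $B$ and $\pi$ arbitrary.
For $m=n$, there is a test of \eqref{eq:hyp} based on $A$ with both error probabilities at most $0.05$, provided that
\[
\epsilon\ge C\left\{\frac{q\log^5n}{n}+\frac{\log n}{\rho}\left(\frac{\log K}{n}+\frac{K^2}{n^2}\right)\right\}.
\]
Conversely, let $\calM=\Mall$, $K\ge\max(5,q+1)$ and $\rho\ge1/n$.
There is $c_q>0$ such that no such test exists for $\epsilon\le c_q/(\rho n)$, even if the null is an Erd\H{o}s--R\'enyi model.
\end{cor}

For fixed $q$ and $K\le\sqrt n$, the minimax squared separation is therefore $1/(\rho n)$ up to logarithms.
By comparison, estimating $W$ itself incurs a squared error of order at least $\sqrt{K/n}$ \citep{KTV17}.

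We can also fit a hierarchy with no assumption on the model, including none on $K$.

\begin{cor}\label{cor:fit}
Let $A$ have independent edges with probabilities $P_{ij}\le\rho$, where $\rho\ge\log n/n$.
In time $q^{O(q)}n^{O(1)}$, one can compute $\widehat H\in\calH(\Mall)$ such that, with probability at least $1-2/n$,
\[
\|\widehat H-P\|_F^2\le C(\log n)^{3/2}\Big\{\min_{H\in\calH(\Mall)}\|H-P\|_F^2+\sqrt q\,(n\rho)^{3/2}\Big\}.
\]
All diagonals are taken to be zero.
\end{cor}

\subsection{Cographs and Graphs of Bounded Modular Width}

An $N$-vertex graph is \emph{$\epsilon$-far} from a class if at least $\epsilon N^2$ edges must be added or deleted to reach the class, and \emph{$\epsilon$-close} otherwise.

\begin{cor}\label{cor:cograph}
Let $\epsilon\in(0,c]$.
\begin{itemize}
\item[i.] A sample of $O(q\epsilon^{-1}\log^5(q/\epsilon))$ vertices distinguishes, with probability $2/3$, graphs that are $c\epsilon/\log(q/\epsilon)$-close to modular width at most $q$ from graphs that are $\epsilon$-far.
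The test never rejects a member of the class.
\item[ii.] Any test that never rejects a member, and rejects $\epsilon$-far graphs with probability $2/3$, must sample $\Omega(q/\epsilon)$ vertices.
\item[iii.] An $N$-vertex graph that is $\epsilon$-far from the cographs contains at least $c\epsilon^4N^4/\log^{20}(1/\epsilon)$ induced four-vertex paths.
\end{itemize}
\end{cor}

\section{Discussion and Conclusion}\label{sec:conclusion}

Hierarchy is a global hypothesis with an unbounded number of parameters, yet its failure is visible in about $q/\epsilon$ vertices.
One can therefore ask whether a network is approximately hierarchical, or approximately built from a few motifs, before proposing a tree.

Several questions remain.
We have not optimized the logarithmic factors, and we do not know whether the logarithmic gap between the hypotheses in \eqref{eq:hyp} is needed at this sample size.
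We do not claim that the dependence on $J$ and $q$ in part ii of Theorem~\ref{thm:test} is sharp, nor that Corollary~\ref{cor:sbm} is sharp for $K>\sqrt n$.
Finally, our null ties connection probabilities across copies of a motif, as do the hypotheses tested by \citet{ALL25}.
It does not require the copies to have equal block proportions, to sit at one level, or to have identical subtrees below them.
Those constraints are not preserved by restriction and substitution, and they call for different arguments.

\newpage
\appendix
\section*{Appendix}

This appendix contains the auxiliary lemmas and all proofs.

\section{Supporting results}\label{app:supp}

If $S$ is a sum of independent $[0,1]$-valued variables and $u>0$, the Chernoff bounds give
\begin{equation}\label{eq:chernoff}
\bbP(S<\E S/2-u)\le e^{-u},\qquad \bbP(S>2\E S+2u)\le e^{-u}.
\end{equation}
The same bounds hold for $S=\lfloor m/s\rfloor U$, where $U$ is a $U$-statistic of order $s$ in $m$ i.i.d.\ points with a $[0,1]$-valued kernel \citep[Section~5]{Hoe63}.
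A Poisson variable with mean $a$ is below $a/2$ with probability at most $e^{-a/8}$, and above $2a$ with probability at most $e^{-a/3}$.

\begin{lem}\label{lem:tree}
Let $Y$ be an array on a set with positive weights $w_x$, and let $H\in\calH(\calM)$.
Put $E=\sum_{x\ne y}w_xw_y|Y(x,y)-H(x,y)|^p$, and suppose that $N\ge2$ points are marked.
Then some node of the tree of $H$ has a leaf set $S$ with $N_S$ marked points, and a leaf $r\in S$, such that
\[
\frac{N}{3q}\le N_S\le\frac{2N}3,
\qquad
\sum_{x\in S,\,y\notin S}w_xw_y|Y(x,y)-Y(r,y)|^p\le18E\,\frac{N_S}{N}.
\]
If one point carries at least half the weight of $S$, we may take $r$ to be that point.
\end{lem}

\begin{proof}
Write $e=|Y-H|^p$ and $E_S=\sum_{x\in S,y\notin S}w_xw_ye(x,y)$.
The deepest node with more than $2N/3$ marked leaves is internal.
Its children with at least $N/(3q)$ marked leaves hold more than $N/3$ marked leaves in total, and their values $E_S$ sum to at most $E$.
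One of them therefore has $E_S\le3EN_S/N$.

Choose $r\in S$ with $w(S)\sum_{y\notin S}w_ye(r,y)\le2E_S$.
Such a point exists by averaging, and any point with at least half the weight of $S$ qualifies.
For $x\in S$ and $y\notin S$ we have $H(x,y)=H(r,y)$, so $|Y(x,y)-Y(r,y)|^p\le2e(x,y)+2e(r,y)$.
The sum in the statement is thus at most $6E_S$.
\end{proof}

\section{The splitting process}\label{app:split}

Let $(\Omega,\lambda)$ be $[0,1]$ with Lebesgue measure and $W$ a step kernel, or a finite set with counting measure and $W$ an array.

A \emph{cell} $\calC$ is a set $U\subseteq\Omega$ partitioned into a \emph{free part} $X$ and \emph{contracted parts} $P_1,\dots,P_h$, together with \emph{representatives} $z_i\in P_i$.
Let $\varphi$ be the identity on $X$ and equal to $z_i$ on $P_i$.
The cell \emph{owns} the pairs in $U^2\setminus\bigcup_iP_i^2$.

A \emph{cut} is a set $M\subset U$ of positive measure that is the union of some contracted parts and a subset of $X$.
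Its cost is
\[
\kappa(M)=\inf_{g}\int_M\int_{U\setminus M}|W(\varphi x,\varphi y)-g(y)|^p\,d\lambda(y)\,d\lambda(x).
\]
\emph{Splitting} along $M$ replaces $\calC$ by two cells.
\begin{itemize}
\item The inner cell $\calC_{\rm in}$ is $M$, with the parts and representatives that it inherits.
\item The outer cell $\calC_{\rm out}$ is $U$, with $M$ merged into one contracted part.
The representative of this part is $\varphi(\xi)$, where $\xi$ is a fresh uniform point of $M$.
\end{itemize}

We start from one cell on $\Omega$ with $\varphi$ the identity.
We then make a bounded number of splits, each chosen as a function of the past.
At all times, the current cells partition the pairs owned by the first cell, and all norms below are taken over these pairs.
After $j$ splits, let $W_j(x,y)=W(\varphi x,\varphi y)$, where $\varphi$ belongs to the cell that owns $(x,y)$.
Let $W_\infty$ be the final function and $\kappa_j$ the cost of the $j$th cut, taken to be zero once the process has stopped.

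\begin{lem}\label{lem:accum}
$\E\|W_\infty-W\|_p^p\le8\,\E\sum_j\kappa_j$.
\end{lem}

\begin{proof}
The $j$th split changes only the pairs in $M\times(U\setminus M)$ and their transposes.
There it replaces $W_{j-1}(x,y)$ by $W_{j-1}(\xi,y)$.
For $p=1$, the conditional expectation of $\|W_j-W_{j-1}\|_1$ is at most $4\kappa_j$, which suffices.

For $p=2$, let $g(y)$ be the average of $W_{j-1}(\cdot,y)$ over $M$.
On $M\times(U\setminus M)$ put
\[
D_j(x,y)=W_{j-1}(x,y)-g(y),\qquad G_j(x,y)=W_{j-1}(\xi,y)-g(y).
\]
Extend both functions symmetrically, and by zero elsewhere.
Then $W_j-W_{j-1}=G_j-D_j$.
The $G_j$ are martingale differences with $\E\|G_j\|_2^2=2\E\kappa_j$, and $\|D_j\|_2^2=2\kappa_j$.

We claim that the $D_j$ are pairwise orthogonal in every realization.
Let $k>j$.
The supports of $D_j$ and $D_k$ are disjoint unless the cell split at step $k$ is, or descends from, the outer cell of step $j$.
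In that case $M$ is either disjoint from this cell or contained in one of its contracted parts.
Hence $D_k(x,y)$ is constant in $x\in M$ for each $y\in U\setminus M$.
Since $\int_MD_j(x,y)\,d\lambda(x)=0$, the claim follows.
Therefore $\E\|W_\infty-W\|_2^2\le2\E\|\sum G_j\|_2^2+2\E\|\sum D_j\|_2^2=8\E\sum\kappa_j$.
\end{proof}

\section{Extending a cut from a sample}\label{app:cut}

In this section $\Omega=[0,1]$, $W$ is a step kernel, $m$ exceeds a large absolute constant, and $\ell=\log m$.
Fix a cell $\calC$ with at most $m$ contracted parts, and write $w_i=\lambda(P_i)$ and $\mu=\lambda(X)$.
Let $b$ be the representative of a heaviest contracted part, and let $w_b$ be the weight of that part.
If there is no contracted part, set $w_b=0$ and ignore $b$.
Put
\[
\omega=\lambda(U)-w_b\ge\mu,\qquad \eta=\omega\ell^3/m,\qquad \mu_0=A_0q\ell/m,
\]
where $A_0$ is a sufficiently large absolute constant.
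It will be essential that our error terms involve $\omega$ and not $\lambda(U)$.

Let $\Xi$ be a Poisson process of intensity $m$ on $X$, with $N$ points, and let $\lhat=m^{-1}\sum_{x\in\Xi}\delta_x$.
The \emph{sampled instance} of $\calC$ consists of the set $R$ of representatives, with weights $w_i$, and the points of $\Xi$, each with weight $2/m$.
Let $\opt(\calC,\Xi)$ be the minimum of $\sum_{x\neq y}w_xw_y|W(x,y)-H(x,y)|^p$ over $H\in\calH(\calM)$ on this instance, and define
\[
\Phi(\calC)=\E\opt(\calC,\Xi).
\]

For $r\in R\cup\Xi$, let $c_r(x,y)=|W(x,y)-W(r,y)|^p$.
We call a pair of functions $(f_0,f_1)$ on $X$ \emph{admissible} if
\[
f_1(x)=\beta c_r(x,b)+\int c_r(x,y)\,d\alpha_0(y),\qquad f_0(y)=\int c_r(x,y)\,d\alpha_1(x)
\]
for some $r\in R\cup\Xi$ and $\beta\in\{0,w_b\}$.
Here each measure $\alpha_a$ must have total mass at most $7\omega$, and must be the sum of a measure on $R\cup\Xi$ and a measure bounded by $\lambda|_X$.
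All of these choices may depend on $\Xi$.

\begin{lem}\label{lem:transfer}
Suppose that $\mu>\mu_0$.
With probability at least $3/4$, we have $m\mu/2\le N\le2m\mu$, and every admissible pair satisfies the following.
\begin{itemize}
\item[i.] $\int_X\min(f_0,f_1)\,d\lambda\le80\int\min(f_0,f_1)\,d\lhat+C\eta$.
\item[ii.] Let $a\in\{0,1\}$ and $C\ell/m\le\theta\le\mu$.
If $S\subseteq\Xi$ has $\lhat(S)\ge\theta$ and $\int_Sf_a\,d\lhat\le F$, then $\lambda\{x\in X:f_a(x)\le C(F+\eta)/\theta\}\ge\theta/16$.
\end{itemize}
The constants do not depend on $A_0$.
\end{lem}

\begin{proof}
The bounds on $N$ hold with probability at least $0.9$.
Condition on such a value of $N$, so that the sample points are i.i.d.\ uniform on $X$.
A \emph{scale} is a number $s=2^j\omega/m\le1$, where $j\ge0$ is an integer.
There are $O(\ell)$ scales.
We first show that, with probability at least $0.9$,
\begin{equation}\label{eq:tails}
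\lambda(f>10s)\le4\lhat(f>s)+e_s,\qquad
\lhat(f\le s)\le4\lambda(f\le10s)+e_s
\end{equation}
for all scales, all admissible pairs and all $f\in\{f_0,f_1,\min(f_0,f_1)\}$.
Here all sets are subsets of $X$, and $e_s=C(\ell+\omega\ell^2/s)/m$.

\emph{Codes.}
Let $\mathcal I=R\sqcup[N]\sqcup\{\varnothing\}\sqcup X$, where $i\in[N]$ names the $i$th sample point.
Let $\nu$ be counting measure on the first three pieces and $\lambda/\mu$ on $X$.
It has mass at most $4m$ and does not depend on the positions of the sample points.

Fix a scale $s$ and put $k=\lceil56\omega\ell/s\rceil$.
A \emph{code} consists of an index for $r$, a value of $\beta$, one of the three choices of $f$, and a tuple $(a_1,\dots,a_{2k})\in\mathcal I^{2k}$.
We measure sets of codes by counting measure times $\nu^{2k}$, which has total mass at most $6(4m)^{2k+1}$.
A code defines
\[
\tilde f_1(x)=\beta c_r(x,b)+\frac{7\omega}k\sum_{i\le k}c_r(x,a_i),\qquad
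\tilde f_0(y)=\frac{7\omega}k\sum_{i>k}c_r(a_i,y),
\]
where terms with $a_i=\varnothing$ vanish.
Let $\tilde f$ be the chosen one of $\tilde f_0$, $\tilde f_1$ and their minimum, and let $Q=\{\tilde f>4s\}$.
Call the code \emph{good} if
\[
\lambda(Q)\le4\lhat(Q)+100k\ell/m
\quad\text{and}\quad
\lhat(X\setminus Q)\le4\lambda(X\setminus Q)+100k\ell/m,
\]
and \emph{bad} otherwise.

For a fixed code, $Q$ depends on at most $2k+1$ sample points.
Condition on these and apply \eqref{eq:chernoff} to the others with $u=20k\ell$.
Since $m\mu/2\le N\le2m\mu$, the code is bad with probability at most $2m^{-20k}$.
By Fubini's theorem, the expected measure of the bad codes is at most $1/m$.
By Markov's inequality, with probability at least $0.9$ the bad codes have measure less than $1/2$ at every scale.
Fix such a sample.

\emph{Sparsification.}
Given an admissible pair, draw $a_1,\dots,a_k$ from $\alpha_0/(7\omega)$ and $a_{k+1},\dots,a_{2k}$ from $\alpha_1/(7\omega)$.
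The draws are independent, and any missing mass is placed on $\varnothing$.
Both laws have density at most $1$ with respect to $\nu$, so the resulting code is good with probability greater than $1/2$.

For each fixed $x$, inequality \eqref{eq:chernoff} with $u=4\ell$ shows that, with probability at least $1-4m^{-4}$,
\[
f_a(x)/2-s\le\tilde f_a(x)\le2f_a(x)+s\qquad(a=0,1).
\]
Hence there is a good code for which these inequalities hold at every sample point and outside a set of measure $1/m$.
Wherever they hold, $f>10s$ implies $\tilde f>4s$, which in turn implies $f>s$.
This proves \eqref{eq:tails}.

\emph{Part i.}
Let $f=\min(f_0,f_1)$, and note that $f\le f_0\le7\omega$.
Summing over scales,
\[
\int_Xf\,d\lambda\le\frac{10\omega}m+\sum_{s\le\omega}10s\,\lambda(f>10s)
\le\frac{10\omega}m+80\int f\,d\lhat+10\sum_{s\le\omega}se_s .
\]
The last sum is $O(\eta)$.

\emph{Part ii.}
Let $s$ be the least number of the form $2^j\omega/m$ that is at least $2(F+C'\eta)/\theta$, where $C'$ is a large constant.
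If $s>1$, then $f_a\le8\le10s$ on all of $X$, and we are done.
Otherwise, $\lhat(f_a\le s)\ge\theta/2$ by Markov's inequality, and $e_s\le\theta/4$.
Then \eqref{eq:tails} gives $\lambda(f_a\le10s)\ge\theta/16$.
\end{proof}

\begin{lem}\label{lem:cut}
If $\mu>\mu_0$, then $\calC$ has a cut $M$ whose balance $\tau=\min\{\lambda(X\cap M),\lambda(X\setminus M)\}/\mu$ and cost satisfy
\[
\tau\ge\frac1{192q},\qquad \kappa(M)\le C\tau\,\{\Phi(\calC)+q\eta\}.
\]
\end{lem}

\begin{proof}
By Markov's inequality, we may fix a sample $\Xi$ that satisfies Lemma~\ref{lem:transfer} and has $\opt(\calC,\Xi)\le2\Phi(\calC)$.

\emph{Step 1: a cut of the sample.}
Apply Lemma~\ref{lem:tree} to an optimal hierarchy for the sampled instance, with the points of $\Xi$ marked.
We obtain $S$ and $r$, and we take $r=b$ if $b\in S$ carries at least half the weight of $S$.
Write $c=c_r$, $S_1=\Xi\cap S$ and $S_0=\Xi\setminus S$.
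Let $\sigma_1$ and $\sigma_0$ be the restrictions of $\lhat+\sum_iw_i\delta_{z_i}$ to $S$ and to its complement.
Then
\begin{equation}\label{eq:F}
F:=\iint c(x,y)\,d\sigma_1(x)\,d\sigma_0(y)\le36\,\Phi(\calC)N_S/N .
\end{equation}
The costs of placing a new point inside and outside this cut are
\[
h_1(x)=\int c(x,y)\,d\sigma_0(y),\qquad h_0(y)=\int c(x,y)\,d\sigma_1(x).
\]

\emph{Step 2: a budget for every point.}
Placing each point on its cheaper side would not control the cost between two new points.
We therefore also charge each point for every point that could afford the opposite side.
Let $L=320$.
For a function $\psi\ge0$ on $X$, put $\Lambda_a=\{x\in X:h_a(x)\le\psi(x)\}$ and
\[
f_1(x)=h_1(x)+\frac1L\int_{\Lambda_0}c(x,y)\,d\lambda(y),\qquad
f_0(y)=h_0(y)+\frac1L\int_{\Lambda_1}c(x,y)\,d\lambda(x).
\]
The map $\psi\mapsto\min(f_0,f_1)$ is monotone.
Iterating it from $\psi=0$ gives increasing sets $\Lambda_a$, each a union of blocks of $W$ intersected with $X$.
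The iteration therefore reaches a fixed point $\psi=\min(f_0,f_1)$, which we use from now on.

We check that $(f_0,f_1)$ is admissible.
Apart from the atom at $b$, each of the two measures involved has mass at most $(\omega-\mu)+2\mu+\mu\le3\omega$.
There are three cases for the atom at $b$.
\begin{itemize}
\item If $b\notin S$, it contributes the term of $f_1$ with $\beta=w_b$.
\item If $r=b$, it contributes nothing, because $c(b,\cdot)=0$.
\item Otherwise $b\in S$ has less than half the weight of $S$, so $w_b\le(\omega-\mu)+4\mu\le4\omega$.
\end{itemize}
In each case the required bound $7\omega$ holds.

Let $I=\int_X\psi\,d\lambda$.
Exchanging the order of integration gives, for $a=0,1$,
\[
\int_{S_a}f_a\,d\lhat\le F+\frac1L\int_{\Lambda_{1-a}}h_{1-a}\,d\lambda\le F+\frac IL .
\]
Part i of Lemma~\ref{lem:transfer} now yields $I\le160F+I/2+C\eta$.
Hence
\begin{equation}\label{eq:budget}
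I\le C(F+\eta),\qquad \int_{S_a}f_a\,d\lhat\le C(F+\eta).
\end{equation}

\emph{Step 3: a cut of the cell.}
Given a partition $X=X_0\sqcup X_1$, let $M$ be the union of $X_1$ and the contracted parts whose representatives lie in $S$.
If $X_0\subseteq\Lambda_0$ or $X_1\subseteq\Lambda_1$, then
\begin{equation}\label{eq:cutcost}
\kappa(M)\le F+L\int_{X_0}f_0\,d\lambda+L\int_{X_1}f_1\,d\lambda .
\end{equation}
To see this, take $g(y)=W(r,\varphi y)$ in the definition of $\kappa$.
Pairs of contracted parts cost at most $F$.
Pairs with exactly one point in $X$ cost at most $\int_{X_0}h_0+\int_{X_1}h_1$.
If $X_{1-a}\subseteq\Lambda_{1-a}$, pairs with both points in $X$ cost at most $L\int_{X_a}(f_a-h_a)$.

Begin with $X_1=\{f_1\le f_0\}$ and $X_0=X\setminus X_1$.
On $X_a$ we have $h_a\le f_a=\psi$.
Thus both inclusions hold, and the right side of \eqref{eq:cutcost} equals $F+LI$.

It remains to balance the cut.
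Let $\theta=\min_a\lhat(S_a)$.
Then $N_S/(2m)\le\theta\le\mu$, and in particular $\theta\ge\mu/(12q)\ge A_0\ell/(12m)$.
If both $X_a$ have measure at least $\theta/16$, we keep them.
If $\lambda(X_a)<\theta/16$, then \eqref{eq:budget} and part ii of Lemma~\ref{lem:transfer} give a set of measure exactly $\theta/16$ on which $f_a\le C(F+\eta)/\theta$.
We add this set to $X_a$ and remove it from $X_{1-a}$.
The inclusion $X_{1-a}\subseteq\Lambda_{1-a}$ persists, and both sides now have measure at least $\theta/16$.

In either case \eqref{eq:cutcost} gives $\kappa(M)\le C(F+\eta)$, and
\[
\tau\ge\frac{\theta}{16\mu}\ge\frac{N_S}{64N}\ge\frac1{192q}.
\]
Together with \eqref{eq:F}, this proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We keep the notation of Appendix~\ref{app:cut}.
For a cell with $w=\lambda(U)$, define the entropy
\[
\Psi(\calC)=\sum_iw_i\log(w/w_i)+\mu\log(mw).
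\]
Expanding the logarithms shows that, for every cut,
\begin{equation}\label{eq:entropy}
\Psi(\calC_{\rm in})+\Psi(\calC_{\rm out})=\Psi(\calC).
\end{equation}
Every contracted part other than the heaviest has $w_i\le w/2$.
Hence $\Psi(\calC)\ge\omega\log2$ whenever $\mu\ge2/m$.

\begin{lem}\label{lem:super}
If a cut has $\lambda(X\cap M)\ge80\ell/m$, then $\Phi(\calC_{\rm in})+\E\Phi(\calC_{\rm out})\le\Phi(\calC)+Cm^{-10}$.
\end{lem}

\begin{proof}
Draw $\Xi$, and let $H$ be optimal for the sampled instance of $\calC$.
Let $\mathcal G$ be the event that $X\cap M$ contains at least $m\lambda(X\cap M)/2$ sample points.
It fails with probability at most $m^{-10}$.

We generate the new representative as follows.
For each $P_i\subseteq M$, take $z_i$ with probability $w_i/\lambda(M)$.
With the remaining probability, take a uniformly chosen point of $\Xi\cap M$ if $\mathcal G$ holds, and a fresh uniform point of $X\cap M$ if it does not.
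This representative has the correct law and is independent of $\Xi\setminus M$.

On $\mathcal G$, each point $x$ of the instance in $M$ is selected with probability at most $w_x/\lambda(M)$.
This is the reason for giving sample points the weight $2/m$.
Restrict $H$ to the inner and outer instances.
In the outer instance the new representative has weight $\lambda(M)$.
The expected cost of the pairs containing it is therefore at most the cost of $H$ on the pairs separated by $M$.
Every other pair appears in exactly one of the two instances, with unchanged weight.
So on $\mathcal G$ the two optima sum, on average, to at most $\opt(\calC,\Xi)$.

Off $\mathcal G$, the inner optimum is still at most $\opt(\calC,\Xi)$.
The outer optimum is at most the square of the total weight of its instance.
This square is independent of $\mathcal G$ and has bounded mean.
\end{proof}

\begin{lem}\label{lem:terminal}
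Let $\calC$ be a cell.
There is a hierarchy whose leaves are the contracted parts and the intersections of $X$ with the blocks of $W$, and whose error against $W(\varphi x,\varphi y)$ on the pairs owned by $\calC$ is at most $2\Phi(\calC)+2\mu\omega$.
\end{lem}

\begin{proof}
Within each leaf contained in $X$, use any value from $\calV$.
If there are no contracted parts, any hierarchy has error at most $\mu^2=\mu\omega$.

Otherwise, take an optimal hierarchy on the weighted representatives alone.
By restriction, its cost is at most $\Phi(\calC)$.
Substitute for the leaf $b$ the following tree.
Start from $b$, and add the leaves contained in $X$ one at a time, each under a new root with two children.
For the leaf containing $x$, the new root carries the element of $\calV$ nearest to $W(x,b)$.

The pairs between $X$ and the heaviest part then cost $2w_b\int_X\operatorname{dist}(W(x,b),\calV)^p\,d\lambda(x)$.
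This is at most $\Phi(\calC)$, because every hierarchy on the sampled instance takes its values in $\calV$.
The other owned pairs that meet $X$ have measure at most $2\mu\omega$.
\end{proof}

\begin{prop}\label{prop:mean}
For every kernel $W$, every library $\calM$ and every $m\ge2$,
\[
d_\calM(W)\le C\log m\left(\frac{\E Z_m}{m^2}+\frac{q\log^4m}{m}\right).
\]
\end{prop}

\begin{proof}
Both $d_\calM(W)$ and $\E Z_m/m^2$ are $2$-Lipschitz in the $L^1$ norm of $W$, so we may assume that $W$ is a step kernel.
We may also assume that $m$ is large and $\mu_0<1$, since otherwise the bound is trivial.

Start from the cell $\calC_0$ with $X=[0,1]$.
While some cell has $\mu>\mu_0$, split it using Lemma~\ref{lem:cut}.
We let the cut depend on the representatives only through their blocks, so that the process has finitely many outcomes.
The free parts of the current cells are disjoint, and each has measure at least $\mu_0/(192q)\ge80\ell/m$.
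There are therefore at most $m$ splits, and each cell has at most $m$ contracted parts.

Let $\Gamma=\Phi+(q\ell^3/m)\Psi$.
By Lemma~\ref{lem:cut}, Lemma~\ref{lem:super} and \eqref{eq:entropy}, each split satisfies
\begin{equation}\label{eq:step}
\kappa(M)\le C\tau\,\Gamma(\calC),\qquad
\Gamma(\calC_{\rm in})+\E\Gamma(\calC_{\rm out})\le\Gamma(\calC)+Cm^{-10}.
\end{equation}
Consider the nonnegative potential $\sum_\calC\Gamma(\calC)\log(m\mu_\calC)$, where the sum is over the current cells and $\mu_\calC$ is the measure of the free part.
Both new cells have free parts of measure at most $(1-\tau)\mu$.
A split therefore lowers the potential by at least $\tau\Gamma(\calC)-C\ell m^{-10}$ in conditional expectation.
Since $\Gamma(\calC_0)\ge1/m$, it follows that
\[
\E\sum_j\kappa_j\le C\ell\,\Gamma(\calC_0).
\]
By \eqref{eq:step}, the expected sum of $\Gamma$ over the final cells is at most $C\Gamma(\calC_0)$.

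Fit each final cell by Lemma~\ref{lem:terminal}.
Since $\mu\le\mu_0$, the error is at most $C\Gamma(\calC)$.
Now undo the splits in reverse order, each time substituting the tree of the inner cell for the leaf $M$ in the tree of the outer cell.
This produces an $\calM$-hierarchical kernel $H$ with $\E\|H-W_\infty\|_p^p\le C\Gamma(\calC_0)$.
With Lemma~\ref{lem:accum}, we obtain $d_\calM(W)\le C\ell\,\Gamma(\calC_0)$.

Finally, $\Psi(\calC_0)=\ell$ and $\Phi(\calC_0)=4\E Z_N/m^2$, where $N$ is Poisson with mean $m$.
Since $Z_k$ is nondecreasing in $k$ and at most $k^2$, we have $\E Z_N\le\E Z_{2m}+C$.
Replacing $m$ by $\lfloor m/2\rfloor$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $d=d_\calM(W)$.
We first show that, for a large constant $C_1$,
\begin{equation}\label{eq:const}
d\ge C_1q\log^5m/m\quad\Longrightarrow\quad\bbP(Z_m\ge cm^2d/\log m)\ge3/4 .
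\end{equation}
The numbers $a_k=1+\E Z_k$ are nondecreasing and at most $1+k^2$.
Some $k\in(m/2,m]$ therefore has $\log(a_k/a_{k-1})\le C\log m/m$, and so $a_k-a_{k-1}\le Ca_k\log m/m$.
Deleting a sample point lowers $Z_k$ by an amount in $[0,2k]$, because the point can be reinserted under a new root.
The Efron--Stein inequality gives
\[
\operatorname{Var}Z_k\le2k^2(a_k-a_{k-1})\le Ca_k\,m\log m .
\]
By Proposition~\ref{prop:mean}, $\E Z_k\ge cm^2d/\log m\ge cC_1m\log^4m$.
For large $C_1$, Chebyshev's inequality gives $Z_k\ge\E Z_k/2$ with probability at least $3/4$.
Since $Z_m\ge Z_k$, this proves \eqref{eq:const}.

Now let $s=\lfloor m/(8t)\rfloor$.
If $C_0$ is large, the hypothesis of the theorem ensures that $s\ge2$ and that \eqref{eq:const} applies to samples of size $s$.
Consider the fraction of $s$-subsets of $[m]$ whose optimum is at least $cs^2d/\log s$.
It is a $U$-statistic with mean at least $3/4$.
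By \eqref{eq:chernoff}, it is at least $1/4$ with probability at least $1-e^{-t}$.
Restricting an optimal hierarchy shows that $Z_m/(m(m-1))$ is at least the average optimum of these subsets divided by $s(s-1)$.
Hence $Z_m/m^2\ge cd/\log m$ on this event.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

It suffices to bound the distance for $\Mall$ and $p=2$, since the other distances are at least as large.
Given a hierarchical kernel, choose one uniform point from each block of $W$.
This gives a hierarchical array $H$ on the blocks.
Its expected error on a pair of distinct blocks equals the average error of the kernel on that pair.

\emph{The case $q<128$.}
Let $j=\max(4,q+1)$, and let $W$ have the adjacency matrix of the $j$-vertex path as its block matrix.
Give one end vertex proportion $\epsilon$, and give the others equal proportions.
If $m\le1/(4\epsilon)$, then with probability at least $3/4$ the sample misses that end.
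In that case $Z_m=0$, since the path on $j-1$ vertices lies in $\calH(\Mbin)$.

Since $j>q$, some child of the root of $H$ has a leaf set $S$ with $2\le|S|<j$.
A path on at least four vertices has no nontrivial module.
That is, there are $x,x'\in S$ and $y\notin S$ such that $y$ is adjacent to exactly one of $x$ and $x'$.
As $H(x,y)=H(x',y)$, the squared error of $H$ is at least $1/2$.
Every product of two blocks has measure at least $c\epsilon$, so $d_\calM(W)\ge c\epsilon$.

\emph{The case $q\ge128$.}
Choose $h=2^k\in(q/4,q/2]$, so that $h\ge64$.
There are $h$ \emph{common} blocks, indexed by $x\in\mathbb F_2^k$, which share mass $1-\epsilon$ equally.
There are $n_r\ge3q$ \emph{rare} blocks, indexed by all polynomial functions $f:\mathbb F_2^k\to\mathbb F_2$ of degree at most two, which share mass $\epsilon$ equally.
Put $W(f,x)=f(x)$, and $W=0$ on all other pairs of blocks.
If $m\le q/(8\epsilon)$, then with probability at least $3/4$ the sample meets at most $q/2$ rare blocks.
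It then meets at most $q$ blocks in all, so $Z_m=0$.

It remains to show that every hierarchical array $H$ has squared error at least $chn_r$ between rare and common blocks.
Consider the deepest node with more than $2n_r/3$ rare leaves.

Suppose first that one of its children has a set $S$ of at least $h/8\ge8$ common leaves.
At least $n_r/3$ rare leaves $f$ lie outside this child, and for each of them $H(f,\cdot)$ is constant on $S$.
The error in row $f$ is at least $|S|\{1/4-(\bar f_S-1/2)^2\}$, where $\bar f_S$ is the mean of $f$ on $S$.
The values of a uniformly random $f$ are pairwise independent and unbiased, so $(\bar f_S-1/2)^2$ averages to $1/(4|S|)\le1/32$.
The total error is at least $|S|n_r(1/12-1/32)$.

Suppose instead that every child has fewer than $h/8$ common leaves.
Pairing rare leaves within children gives at least $(2n_r/3-q)/2\ge n_r/6$ disjoint pairs.
Distinct polynomial functions of degree at most two differ in at least $h/4$ points.
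At least $h/8$ of these lie outside the child, where the two rows of $H$ agree.
Each such point contributes error at least $1/2$, for a total of at least $hn_r/96$.
\qed

\section{Proof of Theorem \ref{thm:test}}\label{app:test}

On the event \eqref{eq:noise}, the inequality $|a+a'|^p\le2|a|^p+2|a'|^p$ gives
\[
\frac{Z_m}{2m^2}-\frac\gamma{50}\le\frac{\opt_\calM(Y)}{m^2}\le\frac{2Z_m}{m^2}+\frac{\gamma}{25}.
\]
Under $H_1$, Theorem~\ref{thm:main} gives $Z_m/m^2\ge\gamma$ with probability at least $1-e^{-t}$, and then the test rejects.
Under $H_0$, apply \eqref{eq:chernoff} to the $U$-statistic with kernel $|W-H|^p$, for a nearly optimal $H$.
With probability at least $1-e^{-t}$ we get $Z_m/m^2\le2d_\calM(W)+Ct/m\le3\gamma/50$, and then the test accepts.

For part ii, the argument under $H_0$ is unchanged.
Under $H_1$, round all motif entries to multiples of $1/m$.
This changes each term $|\Theta_m(i,j)-H(i,j)|^p$ by at most $2/m$, and it leaves at most $(m+1)^{Jq^2}$ libraries.
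Each of these has $d_\calM(W)\ge\epsilon$.
Apply Theorem~\ref{thm:main} to each, with $t+Jq^2\log(m+1)$ in place of $t$.
By a union bound, $\opt_J(\Theta_m)/m^2\ge\gamma-2/m\ge0.9\gamma$ with probability at least $1-e^{-t}$, and then the test rejects.
\qed

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

We use the following result of \citet{ACMM05}.
Given a directed graph on $k$ vertices with nonnegative arc weights, a randomized polynomial-time algorithm finds a nonempty proper subset $S$ that minimizes
\[
\frac{\text{total weight of the arcs leaving }S}{\min(|S|,k-|S|)}
\]
to within a factor $O(\sqrt{\log k})$.

Run the splitting process on $\Omega=[m]$ with $W=Y$.
Start from the cell with no free part, in which every point is its own contracted part.
For a cell with $h$ parts, let $\Phi$ be the optimal weighted error on its representatives.
Restricting an optimal hierarchy, as in Lemma~\ref{lem:super}, gives $\Phi(\calC_{\rm in})+\E\Phi(\calC_{\rm out})\le\Phi(\calC)$.

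Split each cell with $h\ge6q$ as follows.
For each representative $r$, form the directed graph on the other $h-1$ representatives in which the arc $(x,y)$ has weight $w_xw_y|Y(x,y)-Y(r,y)|^p$.
Run the algorithm above, keep the pair $(r,S')$ with the smallest ratio, and cut along the parts represented by $S'\cup\{r\}$.
The cost of this cut is at most the weight of the arcs leaving $S'$.

Apply Lemma~\ref{lem:tree} with all $h$ representatives marked.
It gives $r$ and $S$ with $2\le|S|\le2h/3$, so $S\setminus\{r\}$ has ratio at most $36\Phi/h$.
The chosen cut therefore satisfies
\[
\kappa\le C\sqrt{\log m}\;\tau\,\Phi,\qquad\text{where }\tau=\frac{\min(|S'|,h-1-|S'|)}{h-1}.
\]
The values of $h-1$ for the two new cells are $|S'|$ and $h-1-|S'|$.
So there are fewer than $m$ splits, and each lowers the potential $\sum_\calC\Phi(\calC)\log(h_\calC-1)$ by at least $\tau\Phi$ in expectation.
Hence $\E\sum_j\kappa_j\le C(\log m)^{3/2}\opt_\calM(Y)$.

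Solve each final cell exactly by enumerating its $q^{O(q)}$ trees.
For a given tree the cost separates over the nodes.
Each node is optimized by weighted means or medians, or by enumerating the listed motifs and the maps $\tau_v$.
The expected total cost of the final cells is at most $\opt_\calM(Y)$.
Substituting the trees into one another and applying Lemma~\ref{lem:accum} gives the stated bound in expectation.

This analysis assumes that every call to the cut algorithm succeeds.
After repeating the calls, the actual run agrees with probability at least $0.9$ with one in which failed calls are replaced by optimal cuts.
By Markov's inequality, one run meets the stated bound with probability at least $1/2$.
We return the best of $\lceil2t\rceil$ independent runs.
\qed

\section{Proofs for Section \ref{sec:apps}}\label{app:apps}

\begin{proof}[Proof of Corollary \ref{cor:sbm}]
For any $K$-block probability matrix $P$ with entries at most $\rho$, the restricted least squares estimator $\widehat P$ of \citet{KTV17} satisfies
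\[
\E\|\widehat P-P\|_F^2/n^2\le C\rho\,(\log K/n+K^2/n^2).
\]
By Markov's inequality, $Y=\widehat P/\rho$ satisfies \eqref{eq:noise} with $\delta=0.02$.
Now apply Theorem~\ref{thm:test} with $t=4$.

For the converse, let $j=\max(5,q+1)$.
Let $U$ be the adjacency matrix of the $j$-cycle with $2/j$ subtracted from every entry, so that its rows sum to zero.
Take $\pi$ uniform on $j$ blocks and $B=1/2+aU$, with $a^2=c/(\rho n)$.
The cycle has no nontrivial module, so the first argument of Appendix~\ref{app:lower} gives $d_\calM(W)\ge a^2/(2j^2)$.

Let $z$ and $z'$ be independent label vectors.
The $\chi^2$ divergence from the Erd\H{o}s--R\'enyi model with density $\rho/2$ satisfies
\[
1+\chi^2=\E\prod_{i<k}\{1+vU(z_i,z_k)U(z_i',z_k')\}\le\E e^{vT},
\]
where $0\le v\le4\rho a^2=4c/n$ and $T=\sum_{i<k}U(z_i,z_k)U(z_i',z_k')$.
This is a degenerate $U$-statistic with kernel bounded by one, so $\bbP(|T|\ge nu)\le Ce^{-u/C}$ \citep[Proposition~2.3]{AG93}.
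For small $c$ we get $\chi^2\le0.1$.
The two error probabilities of any test then sum to more than $0.8$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fit}]
With probability at least $1-1/n$, we have $\|A-P\|_{\rm op}\le C\sqrt{n\rho}$ \citep[Theorem~5.2]{LR15}.
Let $\widetilde P$ minimize $\|A-Q\|_F^2+2C\sqrt{n\rho}\,\|Q\|_*$, where $\|\cdot\|_*$ is the nuclear norm.
On this event, Theorem~1 of \citet{KLT11} gives
\[
\|\widetilde P-P\|_F^2\le\min_Q\big\{\|Q-P\|_F^2+Cn\rho\operatorname{rank}Q\big\}.
\]

Let $H$ be a best hierarchical approximation to $P$.
We may assume that its entries lie in $[0,\rho]$.
Put $s=\sqrt{qn/\rho}$.
Starting from $[n]$, split each set $V$ with more than $s$ elements into the set $S$ given by Lemma~\ref{lem:tree} for $H|_V$, with all points marked, and its complement in $V$.
Both pieces have at least $s/(3q)$ elements, so there are at most $3qn/s$ splits.
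Each block $S\times(V\setminus S)$ of $H$ has identical rows.
The sum $Q$ of these blocks and their transposes thus has rank at most $6qn/s$, and $\|Q-H\|_F^2\le\rho^2ns$.
Hence
\[
\|\widetilde P-P\|_F^2\le2\|H-P\|_F^2+C\sqrt q\,(n\rho)^{3/2}.
\]
Clip $\widetilde P$ to $[0,\rho]$, round its entries down to multiples of $n^{-2}$, and apply Theorem~\ref{thm:alg} with $p=2$ and $t=1+\log n$.
The result follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cograph}]
Let $W_G$ be the step kernel with $N$ equal blocks given by the adjacency matrix of $G$, and take $\calM=\Mbin$.
Then $d_\calM(W_G)$ equals $2/N^2$ times the edit distance from $G$ to the class.
One inequality follows by passing from a graph to its kernel, and the other by choosing one uniform point in each block.
Sampling vertices with replacement reveals $\Theta_m$.
Part i is now Theorem~\ref{thm:test} with $Y=\Theta_m$, since $Z_m=0$ for members of the class.

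For part ii, take a large graph whose kernel approximates that of Proposition~\ref{prop:lower}, with $\epsilon$ multiplied by a constant.
A sampled subgraph that lies in the class extends to an $N$-vertex member by adding isolated vertices, so the test must accept it.
For $m\le cq/\epsilon$ this happens with probability greater than $1/2$.

For part iii, recall that the cographs are the graphs with no induced four-vertex path.
By Theorem~\ref{thm:main}, a sample of $m=\lceil C\epsilon^{-1}\log^5(1/\epsilon)\rceil$ vertices contains such a path with probability at least $1/2$.
Its four vertices are distinct in $G$, because the path has no twins.
If $G$ contains $T$ such paths, a union bound gives $m^4T/N^4\ge1/2$.
\end{proof}

\end{document}
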